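\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\subject}{subject\ to}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The Iteration Complexity of Primal-Dual Interior-Point Methods
with Local Line Searches for Loosely Coupled Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributed interior-point method of Annergren, Khoshfetrat Pakazad,
Hansson and Wahlberg, the agents share one perturbation parameter and one step
size $\alpha$, and each agent asks that its own residual norm shrink by the factor
$1-\gamma\alpha$. We determine how fast a method of this kind can be on linear
programs. We consider exact Newton steps from a feasible point that decrease no
inequality multiplier by more than $99\%$, and we allow arbitrary rules for the
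perturbation parameter and for $\alpha\in(0,1]$. With $m$ inequalities,
$0\le\gamma\le1/3$ and a starting point on the central path, the worst-case number
of iterations needed to halve the duality gap is
$\Theta(\min\{m,\,m^{3/4}+\gamma m^{3/2}\})$. This is $\Theta(m)$ for constant
$\gamma>0$, and $\Theta(m^{3/4})$ if the local residuals are only required not to
increase. The classical $O(\sqrt m)$ bound, which is compatible with a centralized
line search, is therefore out of reach. From a strictly feasible but badly centered
starting point, every such method can need $\Omega(2^m)$ iterations, on an instance
of polynomial encoding length.
\end{abstract}

\section{Introduction}
This paper concerns linear programs whose constraints are divided among $N$ agents,
\begin{subequations}\label{eq:LP}
\begin{align}
\minimize_x\quad & c^Tx,\\
\subject\quad & G^ix\preceq g^i,\quad i=1,\dots,N,\\
& A^ix=d^i,\quad i=1,\dots,N.
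\end{align}
\end{subequations}
The total number of inequalities is $m$, and $\mathcal I_j$ is the set of agents
whose constraints involve $x_j$. The problem is loosely coupled when all the sets
$\mathcal I_j$ are small.

The authors of \cite{ann:14} solve convex problems with this structure by a
primal-dual interior-point method in which the Newton directions are computed by the
alternating direction method of multipliers (ADMM). Every outer iteration costs each
agent one matrix factorization and one run of ADMM, so the approach relies on the
number of outer iterations being small. The line search is distributed as well. The
centralized method in \cite[Sec.~11.7]{boyd:04} tests the norm of the whole
Karush-Kuhn-Tucker (KKT) residual, whereas in \cite{ann:14} every agent tests its own
part of it. No iteration bound is given. Other distributed interior-point methods
can be found in, e.g., \cite{pak:15,eng:21}.

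For centralized methods started on the central path, $O(\sqrt m)$ Newton steps are
enough to halve the duality gap \cite{koj:89,mon:89}, while the standard bound for
long-step methods is $O(m)$, see \cite{wri:97}. Lower bounds are of several kinds.
In \cite{tod:96} it is shown that a broad class of long-step methods can need
$\Omega(m^{1/3})$ iterations to reduce the gap by a constant factor. The papers
\cite{dez:08,mut:14} add redundant constraints to Klee-Minty cubes and obtain bounds
of order $m^{1/2-o(1)}$ for methods that follow the central path closely. The
examples in \cite{all:18,all:22,kau:26} force exponentially many iterations. However,
their coefficients have exponential encoding length, and the iterations are spread
over exponentially many halvings of the gap. We are not aware of a published lower
bound above $\sqrt m$ for a single halving from a central point that leaves the
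perturbation parameter and the step size free.

Here we prove such a bound for local line searches, together with a matching upper
bound. Our example combines two known devices. One is a chain of tent maps, which
goes back to \cite{kle:72} and is closely related to the constructions in
\cite{gar:13,yar:17}. The other is the repetition of a constraint, as in
\cite{dez:08}. The new ingredients are an estimate of the irreversible loss that two
agents suffer whenever their constraints alternate in being active, and a step size
schedule which shows that the resulting bound is sharp.

\subsection*{Contribution}
We study the methods that take exact Newton steps from a feasible point, use a common
perturbation parameter and a common step size $\alpha\le1$, and meet the two
requirements of the line search in \cite{ann:14}. That is, no inequality multiplier
loses more than $99\%$ of its value in one step, and every local residual norm
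shrinks by the factor $1-\gamma\alpha$. For $0\le\gamma\le1/3$ we show the following.
\begin{itemize}
\item From a central point, the best such method needs
$\Theta(\min\{m,m^{3/4}+\gamma m^{3/2}\})$ iterations in the worst case to halve the
duality gap. In the hard instance each agent has two variables, and each variable is
used by at most four agents.
\item For the range $\gamma\in[0.01,0.1]$ used in \cite{ann:14} this is $\Theta(m)$.
Lowering $\gamma$ improves it to $\Theta(m^{3/4})$ and no further. At
$\gamma=0.3/\sqrt m$ the local test costs $\Theta(m)$ iterations, while the
centralized test permits $O(\sqrt m)$.
\item From a general strictly feasible point the worst case is $\Theta(\kappa)$,
where $\kappa$ is the initial gap divided by the smallest complementarity product.
This can be $\Theta(2^m)$ on instances of polynomial encoding length.
\end{itemize}
The lower bounds hold even if the parameters are chosen with full knowledge of the
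problem.

\subsection*{Outline}
Section~\ref{sec:newton} recalls the Newton step. Section~\ref{sec:local} defines the
class of methods and states the results. In Section~\ref{sec:lower} we construct the
example and prove the lower bounds, and in Section~\ref{sec:upper} we give methods
that attain them. Section~\ref{sec:conc} concludes. The two methods are analyzed in
Appendix~\ref{app}.

\subsection*{Notation}
Products and quotients of vectors are componentwise, and so is the inequality
$\preceq$. A scalar added to a vector is added to every component. The norm
$\|\cdot\|$ is Euclidean and logarithms are natural. The superscript $(l)$ refers to
the $l$th iterate, and the superscript $+$ to the iterate after the current one. The
constants in $O$, $\Omega$ and $\Theta$ are absolute, and we have not tried to
optimize them.

\section{Primal-Dual Steps for Linear Programs}\label{sec:newton}
Let $G$, $g$, $A$ and $d$ be the stacked data of \eqref{eq:LP}. A pair
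$(s,\lambda)\succ0$ is \emph{strictly feasible} if there are $x$ and $v$ with
\[
Gx+s=g,\qquad Ax=d,\qquad c+G^T\lambda+A^Tv=0.
\]
Differences of feasible slack vectors lie in $\mathcal V=\{Gx \mid Ax=0\}$, and
differences of feasible multiplier vectors lie in $\mathcal V^\perp$. We write
\[
p=s\lambda,\qquad \eta=\sum_{j=1}^m p_j,\qquad \nu=\frac\eta m,\qquad
\kappa=\frac{\eta}{\min_jp_j}.
\]
Thus $p$ holds the complementarity products and $\eta$ is the duality gap. The pair is
\emph{central} if all products are equal, in which case $\kappa=m$.

Given a perturbation parameter $\mu\ge0$, the Newton direction is the unique
$(\Delta s,\Delta\lambda)\in\mathcal V\times\mathcal V^\perp$ with
$\lambda\Delta s+s\Delta\lambda=\mu-p$. A step of size $\alpha\in(0,1]$ leads to
\[
s^+=s(1+a),\qquad\lambda^+=\lambda(1+b),\qquad\text{where}\quad
a=\frac{\alpha\Delta s}{s},\quad b=\frac{\alpha\Delta\lambda}{\lambda}.
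\]
With $f=a+b$, the Newton equation and orthogonality give
\begin{subequations}
\begin{align}
p_j(f_j+\alpha)&=\alpha\mu,\qquad j=1,\dots,m,\label{eq:common}\\
p^+&=(1-\alpha)p+\alpha\mu+pab,\label{eq:prod}\\
\eta^+&=(1-\alpha)\eta+m\alpha\mu.\label{eq:gap}
\end{align}
\end{subequations}
Moreover, any vectors $a$ and $b$ with $sa\in\mathcal V$ and
$\lambda b\in\mathcal V^\perp$ satisfy
\begin{equation}\label{eq:pyth}
\sum_jp_j(a_j^2+b_j^2)=\sum_jp_j(a_j+b_j)^2.
\end{equation}

\section{Primal-Dual Methods with Local Line Searches}\label{sec:local}
\subsection{Step Size Conditions}
In \cite{ann:14} each agent works with a copy of its variables, tied to the others by
consistency constraints. This changes neither the feasible pairs $(s,\lambda)$ nor
their Newton directions. The local KKT residual $H^i$ of agent $i$ consists of linear
residuals and of the vector $p^i$ of its own complementarity products. Exact Newton
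steps from a feasible point keep the linear residuals at zero, and hence
$\|H^i\|=\|p^i\|$.

We call a Newton step with $\mu\ge0$ and $\alpha\in(0,1]$
\emph{$\gamma$-admissible} if
\begin{subequations}
\begin{gather}
s^+\succ0,\qquad \lambda^+\succeq\lambda/100,\label{eq:frac}\\
\|(p^i)^+\|\le(1-\gamma\alpha)\|p^i\|,\qquad i=1,\dots,N.\label{eq:test}
\end{gather}
\end{subequations}
These are the conditions that the agents test in \cite[Sec.~4.2]{ann:14}. We place no
other restriction on $\mu$ and $\alpha$. Every $\gamma$-admissible step with
$\gamma\ge0$ is also $0$-admissible.

\subsection{Complexity Results}
Define
\[
B(m,\gamma)=\min\{m,\ m^{3/4}+\gamma m^{3/2}\}.
\]

\begin{theorem}\label{thm:central}
Let $0\le\gamma\le1/3$.
\begin{enumerate}
\item[(a)] For every sufficiently large $m$ there are a problem \eqref{eq:LP} and a
central point from which every sequence of $\gamma$-admissible steps needs
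$\Omega(B(m,\gamma))$ steps to halve the duality gap. The problem has $N=m$ agents,
each with two variables, one inequality and at most one equality, and
$|\mathcal I_j|\le4$ for all $j$.
\item[(b)] For every problem \eqref{eq:LP}, every central point and every
$\epsilon\in(0,1/2]$, there is an explicit sequence of
$O(B(m,\gamma)\log(1/\epsilon))$ $\gamma$-admissible steps that reaches
$\eta\le\epsilon\eta^{(0)}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:general}
Let $0\le\gamma\le1/3$.
\begin{enumerate}
\item[(a)] For every odd $m\ge9$ there are a problem with the structure in
Theorem~\ref{thm:central}(a) and a strictly feasible point with
$\kappa^{(0)}=\Theta(2^m)$, both of encoding length polynomial in $m$, such that every
sequence of $\gamma$-admissible steps needs $\Omega(\kappa^{(0)})$ steps to halve the
duality gap.
\item[(b)] For every problem \eqref{eq:LP}, every strictly feasible point and every
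$\epsilon\in(0,1)$, there is an explicit sequence of at most
$\lceil6\kappa^{(0)}\log(1/\epsilon)\rceil$ $\gamma$-admissible steps that reaches
$\eta\le\epsilon\eta^{(0)}$.
\end{enumerate}
\end{theorem}

\subsubsection*{Remark 1}
\emph{The lower bounds apply to Algorithm 4 of \cite{ann:14} with exact directions.
That algorithm takes the smallest of the locally accepted step sizes, which satisfies
\eqref{eq:frac}. On our examples it also satisfies \eqref{eq:test}. Indeed, its choice
of $\mu$ gives $\mu\le p_j/m$, so $-1\le f_j\le-2\alpha/3$ and
$p_j^+/p_j\le(1+f_j/2)^2\le1+3f_j/4\le1-\alpha/2$.}

\subsubsection*{Remark 2}
\emph{The loss is caused by the locality of \eqref{eq:test}. From a central point, the
short-step method with $\alpha=1$ and $\mu=(1-0.4/\sqrt m)\nu$ stays strictly feasible
and maintains $\|p/\nu-1\|\le0.4$, see \cite[Ch.~5]{wri:97}. By \eqref{eq:pyth} it has
$b_j^2\le0.32/0.36$, so \eqref{eq:frac} holds. Since
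$\|p\|^2=\nu^2(m+\|p/\nu-1\|^2)$, it also has $\|p^+\|\le(1-0.3/\sqrt m)\|p\|$. It
therefore passes the centralized test for every $\gamma\le0.3/\sqrt m$, and it halves
the gap in $O(\sqrt m)$ steps.}

\section{A Loosely Coupled Problem That Requires Many Iterations}\label{sec:lower}
The example contains two constraints that take turns in being nearly active, about
$\sqrt m$ times, while the gap is halved. We will see that a round trip made in $k$
steps reduces one of their two products by a relative amount of order at least
$1/k^2$. A centralized method would restore that product by centering, but
\eqref{eq:test} forbids this. Keeping the accumulated loss bounded requires $k$ to be
of order $m^{1/4}$. The proof also has to show that nothing is gained by letting the
two products become very small.

\subsection{Problem Set-Up}
Let $K=3000$, and take integers $n\ge4$, $q\ge1$ and $P\ge20K4^n$. With $y_0$ standing
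for $x_0$, consider
\begin{subequations}\label{eq:ex}
\begin{align}
\minimize_{x,y}\quad & -\sum_{i=0}^nc_ix_i,\\
\subject\quad & x_i\le2x_{i-1},\quad x_i\le2-2x_{i-1}, && i=1,\dots,n,\label{eq:chain}\\
& y_k\le1,\quad y_k=y_{k-1}, && k=1,\dots,q.\label{eq:driver}
\end{align}
\end{subequations}
Each inequality has its own agent, and the agent of $y_k\le1$ also holds
$y_k=y_{k-1}$. Hence $N=m=2n+q$, and no variable is used by more than four agents. On
the feasible set, $x$ and $y$ are affine functions of the slacks.

Let $s_{i1},s_{i2}$ and $\lambda_{i1},\lambda_{i2}$ be the slacks and multipliers in
\eqref{eq:chain}, and let $\Lambda$ be the sum of the inequality multipliers in
\eqref{eq:driver}. Put
\[
F_i=\lambda_{i1}+\lambda_{i2},\qquad E_i=\lambda_{i1}-\lambda_{i2},\qquad
F_{n+1}=E_{n+1}=0.
\]
After the equality multipliers are eliminated, dual feasibility reads
\begin{equation}\label{eq:dual}
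\Lambda-2E_1=c_0,\qquad F_i-2E_{i+1}=c_i,\quad i=1,\dots,n.
\end{equation}

We specify the starting point first and the costs afterwards. Let
\[
M_i=K(4^{n-i+1}-3^{n-i+1}),\qquad\text{so that}\quad
M_{n+1}=0,\quad M_i-4M_{i+1}=K3^{n-i}.
\]
Start at $x_0=y_1=\dots=y_q=0$ and $x_i=2x_{i-1}-1/M_i$. Then $s_{i1}=1/M_i$ and
$s_{i2}\ge2$. Give each constraint in \eqref{eq:chain} the reciprocal of its slack as
its multiplier, and give each inequality in \eqref{eq:driver} the multiplier $P/q$.
Finally, define $c_0,\dots,c_n$ by evaluating \eqref{eq:dual} at this point.

The starting point is strictly feasible. Its products equal $1$ in \eqref{eq:chain}
and $P/q$ in \eqref{eq:driver}, so $\eta^{(0)}=P+2n\le1.2P$. It is central when $q=P$.

\begin{lemma}\label{lem:dual}
Every strictly feasible pair satisfies $F_n=c_n\ge K$, $\Lambda\ge0.8P$, and
$F_i\ge(K-4)3^{n-i}$ for $i=1,\dots,n$.
\end{lemma}
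\begin{proof}
Initially $\lambda_{i1}=M_i$ and $0<\lambda_{i2}\le1/2$. Therefore
\[
M_i-2M_{i+1}\le c_i\le M_i-2M_{i+1}+2,\qquad i=1,\dots,n.
\]
In particular $F_n=c_n\ge M_n=K$. From \eqref{eq:dual} and $|E_{i+1}|\le F_{i+1}$ we get
$F_i-M_i\le2(F_{i+1}-M_{i+1})+2$. Backward induction gives
$F_i\le M_i+2^{n-i+2}-2$ for $i\le n+1$, and hence
\[
F_i\ge c_i-2F_{i+1}\ge M_i-4M_{i+1}-4\cdot2^{n-i}\ge(K-4)3^{n-i}.
\]
The upper bound also gives $|E_1|\le K4^n$. Thus
$\Lambda=P+2(E_1-E_1^{(0)})\ge P-4K4^n\ge0.8P$.
\end{proof}

\subsection{Alternation of the Last Two Constraints}
For the rest of this section, fix a sequence of $0$-admissible steps from the starting
point that halves the gap. Let $T$ be the first index with
$\eta^{(T)}\le\eta^{(0)}/2$, and put
\[
\Sigma=\sum_{l=0}^{T-1}\alpha^{(l)},\qquad R=2^{n-4}.
\]
Since each agent has one inequality, \eqref{eq:test} says that no product ever
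increases from one iterate to the next. In particular, the products in
\eqref{eq:chain} are at most $1$ at every iterate.

\begin{lemma}\label{lem:alt}
There are indices $0\le l_0<l_1<\dots<l_{2R}\le T$ such that $s_{n2}^{(l_k)}\ge1$ for
even $k$ and $s_{n1}^{(l_k)}\ge1$ for odd $k$.
\end{lemma}
\begin{proof}
Join consecutive iterates by line segments. All points of this trajectory are strictly
feasible. We first bound the products along it.

At any iterate, one of the two multipliers $\lambda_{n1},\lambda_{n2}$ is at least
$c_n/2$. For that constraint $j$ we have $1+b_j\le2$, since $\lambda_j^+\le c_n$. We also
have $1+a_j\le1/(1+b_j)\le100$, by $p_j^+\le p_j$ and \eqref{eq:frac}. Hence $f_j\le100$,
and \eqref{eq:common} gives
\begin{equation}\label{eq:alphamu}
\alpha\mu\le101.
\end{equation}
Now let $j$ be any constraint in \eqref{eq:chain}. By \eqref{eq:prod},
$p_ja_jb_j\le p_j^+\le1$. After a fraction $t\in[0,1]$ of the step its product is thus
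\[
(1-t\alpha)p_j+t\alpha\mu+t^2p_ja_jb_j\le103.
\]

Let $\varphi(x)=\min\{2x,2-2x\}$. By Lemma~\ref{lem:dual}, on the whole trajectory,
\[
0\le\varphi(x_{i-1})-x_i=\min\{s_{i1},s_{i2}\}
\le\frac{s_{i1}\lambda_{i1}+s_{i2}\lambda_{i2}}{F_i}\le\frac{206}{K-4}\,3^{i-n}.
\]
The map $\varphi$ has Lipschitz constant $2$ on $\mathbb R$. Its $(n-1)$-fold
composition therefore satisfies
\[
|x_{n-1}-\varphi^{n-1}(x_0)|\le\frac{206}{K-4}\sum_{i=1}^{n-1}2^{n-1-i}3^{i-n}
\le\frac{206}{K-4}\le\frac14.
\]

At iterate $T$ we have $(1-x_0)\Lambda\le\eta^{(T)}\le0.6P$, so $x_0\ge1/4$ by
Lemma~\ref{lem:dual}. For $k=0,\dots,2R$, let $t_k$ be the first time at which the
trajectory has $x_0=k2^{1-n}$. These times exist and increase with $k$. The value
$\varphi^{n-1}(k2^{1-n})$ is $0$ for even $k$ and $1$ for odd $k$. Consequently
\[
s_{n1}-s_{n2}=4x_{n-1}-2
\]
is at most $-1$ at $t_k$ for even $k$, and at least $1$ for odd $k$. Take the maximal
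time interval around $t_k$ on which the same inequality holds. It contains an iterate
$l_k$, because $s_{n1}-s_{n2}$ is affine on each segment. Consecutive intervals are
disjoint, so the $l_k$ increase. The claim follows since the slacks are positive.
\end{proof}

\subsection{The Cost of Alternating}
The next lemma is the main estimate. It exploits the fact that the right hand side of
\eqref{eq:common} is the same for the two alternating constraints.

\begin{lemma}\label{lem:cost}
$T(R+\Sigma)\ge R^3/6400$.
\end{lemma}
\begin{proof}
Only the two constraints with $i=n$ in \eqref{eq:chain} are involved. Their multipliers
add up to the constant $F=c_n\ge3000$. The \emph{depth} of such a constraint $j$ is
$1+\log(1/p_j)$. It is at least $1$ and never decreases.

For $r=1,\dots,R$, call the steps between the iterates $l_{2r-2}$ and $l_{2r}$ a
\emph{cycle}. Consider one cycle. Let $k$ be its number of steps and $S$ the sum of its
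step sizes. Let $j$ be a constraint with the larger product at the start of the cycle,
called its \emph{leader}, and let $j'$ be the other one. Suppose that the depth of the
leader grows from $L$ to $L+\zeta$ during the cycle. Both products are nonincreasing,
so at all iterates of the cycle
\begin{equation}\label{eq:ratio}
p_{j'}/p_j\le e^\zeta.
\end{equation}

\emph{The multiplier of the leader falls by a large factor.}
By Lemma~\ref{lem:alt}, the cycle contains an iterate with $s_{j'}\ge1$ followed by an
iterate with $s_j\ge1$. At the first, $\lambda_{j'}\le1$ and so $\lambda_j\ge F-1$. At the
second, $\lambda_j\le p_j\le e^{1-L}$. Take the last iterate before the second one at
which $\lambda_j>F/10$. By \eqref{eq:frac}, its successor has $\lambda_j>F/1000>e$. From
there $\log\lambda_j$ decreases by at least $L$, while $\lambda_j$ stays at most $F/10$.

Call a step of the cycle \emph{falling} if $\lambda_j^+<\lambda_j\le F/10$, and put
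$u=\log(\lambda_j/\lambda_j^+)$ for such a step. Then $0<u\le\log100<5$, and the values
of $u$ add up to at least $L$. Hence
\begin{equation}\label{eq:travel}
k\ge L/5,\qquad \sum_{\text{falling}}u^2\ge L^2/k.
\end{equation}

\emph{Estimate for one falling step.}
Let $\tau=\log(p_j/p_j^+)\ge0$. Then $s_j^+/s_j=e^{u-\tau}$, and since $e^u\le100$,
\[
f_j=e^{u-\tau}+e^{-u}-2\ge e^u+e^{-u}-2-e^u\tau\ge u^2-100\tau.
\]
The other multiplier gains what $\lambda_j$ loses, and $\lambda_{j'}\ge9\lambda_j$. Thus
$0<b_{j'}\le(1-e^{-u})/9\le u/9$. Its product does not increase, so
\[
f_{j'}\le b_{j'}+\frac1{1+b_{j'}}-1\le b_{j'}^2\le u^2/4.
\]
By \eqref{eq:common}, $p_j(f_j+\alpha)=p_{j'}(f_{j'}+\alpha)$. Together with
\eqref{eq:ratio} this gives
\begin{equation}\label{eq:key}
u^2-100\tau+\alpha\le e^\zeta(u^2/4+\alpha).
\end{equation}

\emph{Cycles with $\zeta\le\log2$.}
Here $e^\zeta\le\min\{2,1+2\zeta\}$, so \eqref{eq:key} yields
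$u^2/2\le100\tau+2\zeta\alpha$. We sum over the falling steps. Their values of $\tau$
add up to at most $\zeta$, so \eqref{eq:travel} gives
\[
\frac{L^2}{2k}\le100\,\zeta(1+S).
\]
During the cycle the reciprocal depth of the leader decreases by
\[
\delta=\frac1L-\frac1{L+\zeta}\ge\frac{\zeta}{2L^2}.
\]
Therefore
\begin{equation}\label{eq:cycle}
\delta\,k\,(1+S)\ge1/400.
\end{equation}

\emph{Summation over the cycles.}
Suppose first that at least $R/2$ cycles have $\zeta\le\log2$. The two reciprocal depths
are nonincreasing and lie in $(0,1]$, so $\sum\delta\le2$. Also $\sum k\le T$ and
$\sum(1+S)\le R+\Sigma$. Taking cube roots in \eqref{eq:cycle}, summing over these cycles
and applying H\"older's inequality, we obtain
\[
\frac R2\cdot400^{-1/3}\le\bigl(2T(R+\Sigma)\bigr)^{1/3},
\]
which is the claim.

Otherwise, one of the two constraints is the leader of at least $R/4$ cycles with
$\zeta>\log2$. The $t$th of these has $L\ge1+(t-1)\log2\ge t\log2$, so by
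\eqref{eq:travel} it has at least $t/8$ steps. Hence $T\ge(R/4)^2/16=R^2/256$, and the
claim holds in this case too.
\end{proof}

\subsection{Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:central}(a)]
Let $n$ be the largest integer with $21K4^n\le m$. For large $m$ we have $n\ge4$. Put
$q=P=m-2n$, which is at least $20K4^n$. The starting point is central, and
$R=\Theta(\sqrt m)$.

By Lemma~\ref{lem:alt} we have $R\le T$, and $\Sigma\le T$ because the step sizes are at
most $1$. Lemma~\ref{lem:cost} gives $2T^2\ge R^3/6400$, that is, $T=\Omega(m^{3/4})$.

If the steps are $\gamma$-admissible with $\gamma>0$, then every product, and hence the
gap, is multiplied by at most $1-\gamma\alpha$ in each step. Since
$\eta^{(T-1)}>\eta^{(0)}/2$, it follows that $\Sigma\le1+1/\gamma$. Lemma~\ref{lem:cost}
now gives
\[
T\ge\frac{R^3}{6400\,(2R+1/\gamma)}=\Omega\bigl(\min\{m,\gamma m^{3/2}\}\bigr).
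\]
The larger of $m^{3/4}$ and $\min\{m,\gamma m^{3/2}\}$ is at least $B(m,\gamma)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Write $m=2n+1$, and put $q=1$ and $P=20K4^n$. Then
$\kappa^{(0)}=\eta^{(0)}=P+2n=\Theta(2^m)$. The costs and the starting point consist of
rational numbers with $O(n^2)$ bits each.

For $l<T$, equations \eqref{eq:gap} and \eqref{eq:alphamu} give
\[
\alpha^{(l)}\eta^{(0)}/2\le\alpha^{(l)}\eta^{(l)}\le\eta^{(l)}-\eta^{(l+1)}+101m.
\]
Summing, we get $\Sigma\le2+202mT/P$. Suppose that $T\le R^2$. Since $m\le9R$ and
$P=5120KR^2$, we then have $\Sigma\le2+R\le3R$, and Lemma~\ref{lem:cost} gives
$T\ge R^2/25600$. In either case $T=\Omega(4^n)=\Omega(\kappa^{(0)})$.
\end{proof}

\subsubsection*{Remark 3}
\emph{The agents can be given any fixed number $t$ of inequalities. Repeat every
inequality $t$ times within its agent, with the same initial slack and multiplier, and
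multiply the costs by $t$. By uniqueness of the Newton direction, every copy follows the
iterates of the original problem. The lower bounds are unchanged, although the products
of each agent remain exactly equal to one another.}

\section{Methods That Attain the Lower Bounds}\label{sec:upper}
Both methods in this section multiply every single product by at most
$1-\gamma\alpha$. They therefore satisfy \eqref{eq:test} however the constraints are
divided among the agents. Algorithm~\ref{alg:long} is a damped long-step method of
standard type, and it is the method of Theorem~\ref{thm:general}(b).

\begin{algorithm}[H]
\caption{Damped Long Steps}\label{alg:long}
\begin{algorithmic}[1]
\State Given a strictly feasible point and $\epsilon>0$.
\Repeat
\State Take the Newton step with $\mu=\frac12\min_jp_j$ and $\alpha=1/(2\kappa)$.
\Until{$\eta\le\epsilon\eta^{(0)}$.}
\end{algorithmic}
\end{algorithm}

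To go faster, suppose that each step reduces the gap by a fraction $\xi$. The relative
second-order term $ab$ in \eqref{eq:prod} can be of size $m\xi^2$, which exceeds the
intended decrease once $\xi\gg1/m$. However, if the parameters vary slowly, this term
changes by only $O(m^{3/2}\xi^3)$ from one step to the next. The iterates then settle at
an offset from the central path where centering cancels it, up to an error
$O(m^{3/2}\xi^3/\alpha)$. For constant $\alpha$ this error is below $\xi$ up to
$\xi\approx m^{-3/4}$. Algorithm~\ref{alg:ramp} starts at $\xi=1/m$ and accelerates
gradually, so that the offset has time to form. It uses
\[
\beta=\frac1{2000},\qquad\omega=\max\{2\gamma,m^{-3/4}\},\qquad
\rho=\frac{\beta}{\omega m}.
\]

\begin{algorithm}[H]
\caption{Slowly Increasing Steps, for $\omega\sqrt m\le\beta$}\label{alg:ramp}
\begin{algorithmic}[1]
\State Given a central point, $\epsilon>0$ and $l=0$.
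\Repeat
\State Set $\xi=\min\{(1+\rho)^l/m,\ \rho/\sqrt m\}$.
\State Take the Newton step with $\mu=(1-\omega)\nu$ and $\alpha=\xi/\omega$.
\State Set $l=l+1$.
\Until{$\eta\le\epsilon\eta^{(0)}$.}
\end{algorithmic}
\end{algorithm}

The method of Theorem~\ref{thm:central}(b) is Algorithm~\ref{alg:ramp} if
$\omega\sqrt m\le\beta$, and Algorithm~\ref{alg:long} otherwise. The proofs are in
Appendix~\ref{app}.

\subsubsection*{Remark 4}
\emph{In Algorithm~\ref{alg:ramp} we have $\nu^+=(1-\xi)\nu$. An agent that knows $m$,
$\gamma$ and $\nu^{(0)}$ can thus compute all perturbation parameters and step sizes in
advance, without any consensus rounds.}

\section{Conclusion}\label{sec:conc}
Distributing the residual line search changes the complexity of a primal-dual method.
For exact feasible Newton steps under the step size conditions of \cite{ann:14}, halving
the gap from a central point takes $\Theta(m)$ iterations in the worst case when
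$\gamma\in(0,1/3]$ is constant. Tuning $\gamma$, the perturbation parameter and the step
size lowers this to $\Theta(m^{3/4})$, but not to the centralized $O(\sqrt m)$.

Our lower bounds concern one halving of the gap, and we have not shown that the factor
$\log(1/\epsilon)$ in the upper bounds is necessary. They also do not cover inexact
directions, higher-order corrections, or perturbation parameters that differ between
agents. It would be of interest to determine the exponents for these variants.

\appendix
\section{Iteration Bounds for the Two Methods}\label{app}
\subsection{Damped Long Steps}
The estimate of the second-order term below is the usual one, see
\cite{miz:93,wri:97}.

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Let $\pi=\min_jp_j$. In Algorithm~\ref{alg:long} we have $|f_j|\le\alpha$, so
$\sum_jp_jf_j^2\le\alpha^2\eta=\alpha\pi/2$. By \eqref{eq:pyth},
$a_j^2,b_j^2\le\alpha/2\le1/4$, which proves \eqref{eq:frac}.

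The numbers $p_ja_jb_j$ add up to zero, and each is at most $p_jf_j^2/4$. Hence each has
absolute value at most $\alpha\pi/8$. By \eqref{eq:prod},
\[
(1-\alpha)p_j+\tfrac38\alpha\pi\le p_j^+\le(1-\alpha)p_j+\tfrac58\alpha\pi
\le(1-\tfrac38\alpha)p_j,
\]
which proves \eqref{eq:test}. The lower bound here and \eqref{eq:gap} give
\[
\kappa^+\le\frac{(1-\alpha)\kappa+\frac38\alpha\cdot\frac43m}{(1-\alpha)+\frac38\alpha}
\le\max\{\kappa,\tfrac43m\}.
\]
Since $\kappa^{(0)}\ge m$, we have $\kappa\le\frac43\kappa^{(0)}$ throughout. Thus
$\eta^+\le(1-\alpha/2)\eta\le(1-3/(16\kappa^{(0)}))\eta$, and the iteration bound follows.
\end{proof}

\subsection{Slowly Increasing Steps}
\begin{lemma}\label{lem:ramp}
If $\omega\sqrt m\le\beta$, then every step of Algorithm~\ref{alg:ramp} has $\alpha\le1$,
satisfies \eqref{eq:frac}, and has $p^+\preceq(1-\xi/2)p$.
\end{lemma}
\begin{proof}
The assumption gives $\rho/\sqrt m\ge1/m$, so $\xi^{(0)}=1/m$ and $\xi\ge1/m$ always. Put
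$h=\sqrt m\,\xi$. The definitions and $\omega\ge m^{-3/4}$ imply
\begin{equation}\label{eq:par}
\xi\le h^2,\qquad h\le\rho\le\beta,\qquad\alpha\le\beta,\qquad
h\le\beta\alpha,\qquad\rho h^2=\beta\alpha\xi.
\end{equation}
From one step to the next, $\xi$, $\alpha$ and $h$ are multiplied by the same factor
$1+\rho'$, where $0\le\rho'\le\rho$. Define
\[
r=f+\xi=(1-\omega)\alpha\Bigl(\frac\nu p-1\Bigr),\qquad w=r+ab,
\]
so that $p^+/p=1-\xi+w$. We prove by induction that
\begin{equation}\label{eq:ind}
\|r\|\le h,\qquad\|w\|\le\xi/2.
\end{equation}

The first inequality alone gives $|\nu/p_j-1|\le2\beta$, so the products are within a
factor $2$ of one another. It also gives $\|f\|\le2h$. By \eqref{eq:pyth},
\begin{equation}\label{eq:ab}
\|a\|^2+\|b\|^2\le8h^2,\qquad\|a\|,\|b\|\le3h,\qquad\|ab\|\le4h^2.
\end{equation}
Hence \eqref{eq:ind} implies all claims of the lemma.

At the central starting point $r=0$, and \eqref{eq:pyth} gives
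$\|a\|^2+\|b\|^2=h^2=\xi$. Thus $\|w\|=\|ab\|\le\xi/2$, and \eqref{eq:ind} holds.

Assume \eqref{eq:ind} for the current step. A superscript $+$ now also marks the
quantities of the next step. From $\nu^+=(1-\xi)\nu$ we get
$\nu^+/p^+=\nu/p-\nu w/p^+$, and so
\[
r^+=(1+\rho')(r-Dw),\qquad\text{where}\quad D=(1-\omega)\alpha\,\nu/p^+ .
\]
The entries of the vector $D$ lie in $[\alpha/2,2\alpha]$, so $\|Dw\|\le\alpha\xi$. By
\eqref{eq:par} and \eqref{eq:ab},
\begin{equation}\label{eq:r}
\|r-Dw\|\le\|w\|+\|ab\|+\alpha\xi\le6h^2.
\end{equation}
Therefore $\|r^+\|\le12h^2\le h^+$. This is the first inequality in \eqref{eq:ind} for the
next step. It follows that the new products are within a factor $2$ of one another, and
that $\|a^+\|\le3h^+\le4h$.

Next we compare the two steps. Since $f^+-f=-\rho'\xi+\rho'(r-Dw)-Dw$,
\[
\|f^+-f\|\le\rho h+6\rho h^2+\alpha\xi\le2\rho h+\alpha\xi.
\]
Let $\tilde a=a/(1+a)$ and $\tilde b=b/(1+b)$. Then $s^+\tilde a=sa\in\mathcal V$ and
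$\lambda^+\tilde b=\lambda b\in\mathcal V^\perp$. By \eqref{eq:ab},
\[
\|\tilde a-a\|+\|\tilde b-b\|\le2(\|a\|^2+\|b\|^2)\le16\rho h.
\]
Applying \eqref{eq:pyth} at the new point to $a^+-\tilde a$ and $b^+-\tilde b$ shows that
each of these vectors has norm at most
$\sqrt2\,\|f^+-\tilde a-\tilde b\|\le\sqrt2\,(18\rho h+\alpha\xi)$. Hence
\[
\|a^+-a\|,\ \|b^+-b\|\le42\rho h+2\alpha\xi.
\]
Using \eqref{eq:par} once more,
\begin{align*}
\|a^+b^+-ab\|&\le\|a^+\|\,\|b^+-b\|+\|b\|\,\|a^+-a\|\\
&\le7h(42\rho h+2\alpha\xi)\le308\,\beta\alpha\xi.
\end{align*}
Finally,
\[
w^+=(1-D)w+\rho'(r-Dw)+(a^+b^+-ab).
\]
By \eqref{eq:par} and \eqref{eq:r}, the middle term has norm at most $6\beta\alpha\xi$.
Since $314\beta<1/4$,
\[
\|w^+\|\le\Bigl(1-\frac\alpha2\Bigr)\frac\xi2+314\,\beta\alpha\xi
\le\frac\xi2\le\frac{\xi^+}2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:central}(b)]
Note that $\omega m^{3/2}=\max\{2\gamma m^{3/2},m^{3/4}\}$, so
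$\min\{m,\omega m^{3/2}\}\le2B(m,\gamma)$.

If $\omega\sqrt m>\beta$, then $B(m,\gamma)\ge\beta m/2$. The claim follows from
Theorem~\ref{thm:general}(b) with $\kappa^{(0)}=m$.

If $\omega\sqrt m\le\beta$, the steps of Algorithm~\ref{alg:ramp} are $\gamma$-admissible
by Lemma~\ref{lem:ramp}, because $\xi/2=\omega\alpha/2\ge\gamma\alpha$. For $l\ge\sqrt m$
we have $(1+\rho)^l\ge\rho\sqrt m$, and hence $\xi=\beta/(\omega m^{3/2})$. Since
$\eta^+=(1-\xi)\eta$, the algorithm stops after at most
\[
\lceil\sqrt m\rceil+\bigl\lceil\beta^{-1}\omega m^{3/2}\log(1/\epsilon)\bigr\rceil
=O\bigl(B(m,\gamma)\log(1/\epsilon)\bigr)
\]
steps.
\end{proof}

\end{document}
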